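# Approximate Model Counting in Idempotent Semirings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algebraic model counting (AMC) can dispense with deterministic circuits when addition is idempotent, which excludes ordinary model counting. We ask how large the elements of an idempotent semiring must be if AMC with random labels is to approximate the number of models of an arbitrary theory on $n$ variables within a constant factor. If labels are multiplied in a fixed variable order and need not commute, the answer is $2^{\Theta(\sqrt n)}$ bits. For commutative semirings it is $2^{\Theta(n)}$ bits, and this remains true for approximation within $c^n$, for any constant $1<c<\sqrt{e/2}$. Both lower bounds extend to adaptive algorithms that see the theory only through such evaluations.

## 1 Introduction

Kimmig, Van den Broeck and De Raedt (2012) classify algebraic model counting (AMC) tasks by the circuits on which they can be evaluated. Tasks with idempotent addition are sound on smooth decomposable circuits (s-DNNF), because summing a model twice does no harm. Model counting also needs determinism, which can make circuits exponentially larger (Bova et al., 2016). Data stream algorithms suggest a way around this: with random labels, a small idempotent summary estimates the number of distinct elements in a union (Flajolet and Martin, 1985). A summary that also respected Cartesian products would make approximate counting an idempotent AMC task. We determine, up to the constant in the exponent, how large such a summary must be in the worst case over theories on $n$ variables.

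Our first contribution is a non-commutative idempotent semiring with elements of $2^{O(\sqrt n)}$ bits. One evaluation with random labels, multiplied in a fixed variable order, gives the model count up to a factor $1+o(1)$ with high probability.

Our second contribution shows that the exponent $\sqrt n$ is optimal among all idempotent semirings. This holds even if many semirings are chosen adaptively and their sizes are added.

Our third contribution concerns commutative semirings, which can be evaluated on every s-DNNF. Here $2^{\Omega(n)}$ bits are needed to approximate within $c^n$ for any constant $c<\sqrt{e/2}$. An estimator of Barvinok and Samorodnitsky (2007) shows that this threshold is exact.

Section 2 defines the task and relates it to earlier work. Section 3 proves the three results, and Section 4 concludes.

## 2 Counting by Idempotent AMC

We identify a theory over $v_1,\dots,v_n$ with its set of models $F\subseteq\{0,1\}^n$.

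**Definition 1 (Idempotent AMC).** Let $(\mathcal A,\oplus,\otimes,e^\oplus,e^\otimes)$ be a semiring, not necessarily commutative, with $a\oplus a=a$ for all $a$. Let $\alpha$ map literals to $\mathcal A$. For a set $F$ of assignments to some subset of the variables, put
$$\mathbf A(F)=\bigoplus_{x\in F}\ \bigotimes_{l\in x}\alpha(l),$$
where literals are multiplied in the order of their variables.

Idempotence and distributivity give
$$\mathbf A(F\cup G)=\mathbf A(F)\oplus\mathbf A(G),\qquad \mathbf A(F\times G)=\mathbf A(F)\otimes\mathbf A(G).\tag{1}$$
The first rule applies to sets over the same variables. The second applies if all variables of $F$ precede those of $G$. For commutative $\otimes$, it applies to any disjoint sets of variables.

Call an s-DNNF *ordered* if every node mentions an interval of variables and the children of each conjunction are listed from left to right. By (1), bottom-up evaluation of an ordered s-DNNF is sound for every idempotent semiring. For commutative ones no order is needed (Kimmig et al., 2012, Theorem 3).

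**Definition 2 (Breadth).** The *breadth* of an idempotent semiring is the least $b\ge1$ such that every finite nonempty sum equals a nonempty subsum with at most $b$ terms.

A finite semiring with at least two elements has breadth at most $\log_2|\mathcal A|$. Indeed, if two different subsets of the terms have equal sums, some term is redundant. Lower bounds on breadth are therefore lower bounds on bits. They also cover infinite semirings: the MPE semiring $(\mathbb R_{\ge0},\max,\cdot)$ has breadth 1, and the semiring of the $k$ best values has breadth at most $k$.

**Definition 3 (Idempotent Counter).** An *idempotent counter* is a randomized algorithm that knows $n$ and accesses $F$ only through queries. A query names an idempotent semiring and a labeling, possibly depending on earlier answers, and returns $\mathbf A(F)$. Computation between queries is unrestricted. The counter

- has *cost* at most $b$ if the breadths of its queries sum to at most $b$ in every run,
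- is *commutative* if all its semirings are, and
- *approximates within* $\rho$ if, for every $F$, its output lies in $[\,|F|/\rho,\ \rho|F|\,]$ with probability at least $2/3$.

| multiplication | evaluation is sound on | bits needed for a constant factor |
|---|---|---|
| arbitrary | ordered s-DNNF | $2^{\Theta(\sqrt n)}$ (Theorems 1 and 2) |
| commutative | s-DNNF | $2^{\Theta(n)}$ (Theorem 3) |

*Table 1: Approximate counting in idempotent semirings. In the second row, the semiring of all Boolean functions under $\vee$ and $\wedge$ gives the upper bound.*

This task connects two lines of work. Mergeable cardinality sketches (Flajolet and Martin, 1985; Pettie and Wang, 2021) obey the first rule of (1), but need not obey the second. For instance, the element of $F\times G$ with the least random hash value cannot be found from the corresponding elements of $F$ and $G$.

Estimators that optimize a random linear objective obey both rules (Barvinok and Samorodnitsky, 2007; Hazan and Jaakkola, 2012; Kuck et al., 2018). They are the closest earlier work. Barvinok and Samorodnitsky prove that logistic weights are optimal, in a precise sense, among independent weights from a symmetric distribution. Definition 3 ranges over all idempotent semirings, so it also admits bounded lists of models, a limited number of parity constraints, and matrices that simulate automata.

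## 3 The Cost of Idempotence

### 3.1 A Non-Commutative Semiring that Counts

We first reduce the construction to a choice of automata. A *test* is a layered nondeterministic automaton, with one source and one sink, that reads $v_1,\dots,v_n$ in order. We identify it with the set it accepts.

**Lemma 1 (Test Evaluation).** Given tests with $N$ nodes in total and $K\ge1$, there is an idempotent semiring with elements of $O(N^2Kn)$ bits, and a labeling, such that $\mathbf A(F)$ reveals the following for every test $B$: the set $F\cap B$ if it has at most $K$ elements, and an overflow otherwise.

*Proof.* In the semiring of finite binary languages under union and concatenation, identify all languages that have more than $K$ words or a word longer than $n$. Such a language remains of this kind after a union, or after concatenation with a nonempty language. The identification is thus a congruence.

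Take $N\times N$ matrices over the quotient. Let $\alpha(v_i)$ have entry $\{1\}$ for each edge that reads $v_i=1$, and $\emptyset$ elsewhere. Define $\alpha(\neg v_i)$ likewise with $\{0\}$. The entry of $\mathbf A(F)$ from the source to the sink of $B$ is the class of $F\cap B$. ∎

We would like a test to accept a small random sample of $F$. The usual method, random parity constraints, may require $2^{\Omega(n)}$ states. We instead discard words gradually, at a rate that follows the branching of $F$.

Put $d=\lceil\sqrt n\rceil$ and $D=2^d$. Split the variables into $d$ consecutive blocks of at most $d$ variables each, and regard an assignment to a block as one letter. Write $x_{\le j}$ for the first $j$ letters of a word $x$ and $x_{>j}$ for the rest. For a set of words $G$, let $G_u=\{w:uw\in G\}$.

**Definition 4 (Profile and Filter).** A *profile* of length $t\le d$ is a sequence of integers $d\ge k_0\ge\dots\ge k_t=0$. A *filter* for it is a random deterministic automaton that reads $t$ letters and has $D^{90}$ states per layer. Independently for every position $j$, state and letter, it moves to a uniformly random state with probability $D^{k_j-k_{j-1}}$, and otherwise rejects. It accepts the words that pass all $t$ positions.

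There are at most $\binom{2d}{d}\le D^2$ profiles of each length. A fixed prefix of length $j$ passes with probability $D^{k_j-k_0}$. Read bit by bit, a filter has $D^{O(1)}$ nodes.

A set $G$ of words of length $t$ *fits* the profile if, for each $j$, it has at most $D^{k_0-k_j+10}$ prefixes of length $j$, each shared by at most $D^{k_j+1}$ of its words.

**Lemma 2 (Filtering).** Let $G$ fit a profile, and let $X$ count the words of $G$ accepted by its filter. Then $X$ can be coupled with a random variable $X'\ge0$ such that
$$\Pr[X\ne X']\le D^{-18},\qquad \mathbb EX'=|G|D^{-k_0},\qquad \mathbb EX'^2\le D^2\,\mathbb EX'.$$

*Proof.* Give each prefix of $G$ of length $j\ge1$ an independent coin with success probability $D^{k_j-k_{j-1}}$, and an independent uniform state. A prefix survives if all coins along it succeed. Let $X'$ count the surviving words. Its mean is as stated.

Given that $x$ survives, a word whose longest common prefix with $x$ has length $j$ survives with probability $D^{-k_j}$. There are at most $D^{k_j+1}$ such words. Hence $\mathbb EX'^2\le(t+1)D\,\mathbb EX'\le D^2\,\mathbb EX'$.

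Now expose the filter layer by layer. While surviving prefixes of equal length have distinct states, their extensions use distinct, independent transitions. The two processes can therefore be made to agree until two such states coincide. The expected number of surviving nonempty prefixes in the first process is at most $tD^{10}\le D^{11}$. This number exceeds $D^{30}$ with probability at most $D^{-19}$. If it does not, two of their states coincide with probability at most $D^{60}/D^{90}$. ∎

Filters give a rough estimate of size. For $0\le j,\ell\le d$, let $T_{j,\ell}$ be the following set of words on blocks $j+1,\dots,d$. Draw $D^6$ independent filters for every profile of length $d-j$ with $k_0=\ell$, and take the union of the sets they accept. Every fixed word $w$ satisfies
$$\Pr[w\in T_{j,\ell}]\le D^{8-\ell}.\tag{2}$$
The *level* of a set $G$ of words on these blocks is the largest $\ell$ with $G\cap T_{j,\ell}\ne\emptyset$, or $-\infty$ if there is none.

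**Lemma 3 (Rough Counting).** Let $G\neq\emptyset$ be fixed and $\ell=\lfloor\log_D|G|\rfloor$. With probability at least $1-3/D$, the level of $G$ lies in $[\ell,\ell+9]$.

*Proof.* By (2), the level is at least $\ell+10$ with probability at most $\sum_{\ell'\ge\ell+10}D^{\ell+9-\ell'}\le2/D$.

For the other direction, give $x\in G$ the profile $k_i=\lfloor\log_D|G_{x_{\le i}}|\rfloor$. Some profile is shared by a set $G'$ of at least $D^{\ell-2}$ words. This set fits the profile, because each of its prefixes of length $i$ has between $D^{k_i}$ and $D^{k_i+1}$ completions in $G$. By Lemma 2 and Cauchy–Schwarz, one filter accepts a word of $G'$ with probability at least
$$(\mathbb EX')^2/\mathbb EX'^2-D^{-18}\ge D^{-4}-D^{-18}\ge D^{-5}.$$
All $D^6$ filters miss $G'$ with probability at most $e^{-D}\le1/D$. ∎

We call a level *accurate* if it lies in this interval. For a precise count, the difficulty is that some models are sampled reliably under many profiles and others under few. We use levels to assign each model to a single profile, in a way that the tests can recognize.

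**Theorem 1 (Counting with $2^{O(\sqrt n)}$ Bits).** For every $n$, there are an idempotent, non-commutative semiring with elements of $2^{O(\sqrt n)}$ bits, a random labeling and a decoder with the following property. For every $F\subseteq\{0,1\}^n$, with probability $1-2^{-\Omega(\sqrt n)}$, the decoder maps $\mathbf A(F)$ to an estimate of $|F|$ with relative error at most $3\cdot2^{-\sqrt n/3}$.

*Proof.* **Tests.** Draw the sets $T_{j,\ell}$. For each profile $k$ of length $d$, draw $D^{13}$ further independent filters. For each such filter $\Phi$, each $0\le j\le d$ and each $k_j\le\ell\le d$, form the test
$$B_{\Phi,j,\ell}=\{x:\ x_{\le j}\text{ passes }\Phi\ \text{ and }\ x_{>j}\in T_{j,\ell}\}.$$
There are at most $D^{15}(d+1)^2\le D^{17}$ tests, each with $D^{O(1)}$ nodes. Apply Lemma 1 with $K=D^{27}$.

**Decoder.** The tests with $j=0$ reveal the level $\ell_0$ of $F$, whether or not they overflow. If $\ell_0=-\infty$, output 0. This handles $F=\emptyset$, so assume $F\ne\emptyset$.

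The *signature* of $x\in F$ is the sequence whose $j$th entry, for $0\le j\le d$, is the least level among the sets $F_{x_{\le i}}$ with $0\le i\le j$. Let $Y$ count the pairs $(\Phi,x)$ such that $x\in F$, the filter $\Phi$ accepts $x$, and the profile of $\Phi$ is the signature of $x$. Only profiles with $k_0=\ell_0$ contribute. The output is $D^{\ell_0-13}Y$.

We check that $Y$ is known with high probability. If the profile of $\Phi$ has $D^{k_0+1}>|F|$, then (2) gives
$$\mathbb E|F\cap B_{\Phi,j,\ell}|\le|F|\,D^{k_j-k_0}D^{8-\ell}\le D^9.$$
With probability at least $1-1/D$, none of these tests overflows. They include all tests with $k_0=\ell_0$ if $\ell_0$ is accurate.

In that case, $B_{\Phi,d,0}$ lists the models accepted by $\Phi$. For such a model $x$, the tests $B_{\Phi,j,\ell}$ list every model with prefix $x_{\le j}$ and suffix in $T_{j,\ell}$. They therefore either determine the level of $F_{x_{\le j}}$ or show that it is below $k_j$. This decides whether $x$ has signature $k$.

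**Error.** Call $x\in F$ *good* if the levels of all $d+1$ sets $F_{x_{\le j}}$ are accurate. By Lemma 3 and Markov's inequality, with probability $1-O(dD^{-1/2})$, the level $\ell_0$ is accurate and at most $|F|D^{-1/2}$ models are not good. Fix sets $T_{j,\ell}$ for which this holds.

Each model contributes at most 1 to the expected output. So the models that are not good contribute more than $|F|D^{-1/3}$ with probability at most $D^{-1/6}$.

The signature $k$ of a good model is a profile. Since $|F_{x_{\le j}}|$ does not increase with $j$,
$$D^{k_j-9}\le|F_{x_{\le j}}|<D^{k_j+1}\qquad\text{for all }j.$$
The good models with signature $k$ thus fit $k$. Apply Lemma 2 to them, independently for each filter. All couplings succeed with probability at least $1-D^{-3}$. With each $X$ replaced by $X'$, the contribution of the good models has mean equal to their number, and variance at most
$$D^{2\ell_0-26}\cdot D^{13}\cdot D^2|F|D^{-\ell_0}=D^{\ell_0-11}|F|\le|F|^2D^{-2}.$$
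By Chebyshev's inequality, it deviates from its mean by more than $|F|D^{-1/2}$ with probability at most $1/D$. The three errors sum to at most $3|F|D^{-1/3}$. ∎

### 3.2 A Lower Bound for All Idempotent Semirings

Both lower bounds hide a large product set $H$ behind a much smaller random set $R$. For random linear objectives, the tendency of packed and scattered sets to look alike is described by Barvinok and Samorodnitsky (2007) and Kuck et al. (2018). We need an argument that uses only (1).

Fix the coins of a counter of cost at most $b$, and consider the queries of its run on a theory $R$. An assignment $x$ is *visible* if $R\cup\{x\}$ and $R$ have different values under one of these queries. Let $V(R)$ be the set of visible assignments.

A *basis* of a nonempty set $G$ of assignments, to any subset of the variables, is a nonempty subset with at most $b$ elements that has the same value as $G$ under all these queries. One exists: take the union of one short subsum for each query.

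**Lemma 4 (Absorption).**

1. Let $H=G_1\times\dots\times G_m$, where the factors occupy consecutive blocks or the counter is commutative. Let $Z_i$ be a basis of $G_i$. If $Z_1\times\dots\times Z_m$ misses $V(R)$, then the runs on $R$ and $R\cup H$ coincide.
2. If $R$ consists of $r\ge1$ independent uniform draws from $\{0,1\}^n$, then $\mathbb E|V(R)|\le b\,2^n/(r+1)$.

*Proof.* For part 1, each query of the run on $R$ satisfies
$$\mathbf A(R\cup H)=\mathbf A(R)\oplus\mathbf A(Z_1\times\dots\times Z_m)=\mathbf A(R)$$
by (1). The claim follows by induction on the queries.

Part 2 is the sampling argument of Clarkson (1995) and Gärtner and Welzl (2001). Let $R^+$ consist of $r+1$ draws, and let $Z$ be a basis of $R^+$ for the run on $R^+$. Mark one draw for each element of $Z$. Deleting an unmarked draw leaves a set between $Z$ and $R^+$. This set gets the same answers as $R^+$, so it has the same run, and the deleted draw is not visible from it. Thus at most $b$ draws are visible from the remaining ones. By symmetry, the last draw is visible with probability at most $b/(r+1)$. ∎

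Suppose that $R$ and $H$ are drawn independently of the coins, and that with probability $1-o(1)$ the two runs coincide and $|H|>\rho^2|R|$. Then the probabilities of approximating $|R|$ and $|R\cup H|$ within $\rho$ sum to at most $1+o(1)<4/3$. So the counter does not approximate within $\rho$.

We now give the factors of $H$ random sizes. Apart from rare exceptions, an assignment is a likely basis element for only one factor size. The visible set must then serve exponentially many combinations of sizes separately.

**Theorem 2 (Arbitrary Multiplication).** For all sufficiently large $n$ and all $1\le b\le2^{\sqrt n/3}$, no idempotent counter of cost at most $b$ approximates within $2^{\,n/(50\log_2(bn))}$.

*Proof.* Let $M$ be the least power of two with $M\ge8n^2b$, and put $m=\lfloor n/(4\log_2M)\rfloor$. For large $n$ we have $n\ge8(\log_2M)^2$, and hence $2^{m/2}\ge M$. Split the variables into $m$ consecutive blocks of at least $4\log_2M$ variables each. Let $\Sigma_i$ be the set of assignments to block $i$.

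Let $\mathcal K$ consist of the vectors in $\{1,2,3,4\}^m$ with a fixed most frequent coordinate sum, so that $|\mathcal K|\ge4^m/(4m)$. Draw $k\in\mathcal K$ uniformly. Then draw independent uniform subsets $G_i\subseteq\Sigma_i$ of size $M^{k_i}$. The size $N$ of $H=\prod_iG_i$ does not depend on $k$. Let $R$ consist of $r=\lfloor N2^{-m/2}\rfloor\ge1$ uniform draws, independent of $H$.

Fix the coins and $R$, and choose a basis $Z(G)$ of every nonempty $G\subseteq\Sigma_i$. For $j\in\{1,2,3,4\}$ and a uniform $G\subseteq\Sigma_i$ of size $M^j$, put
$$\beta_{i,j}(a)=\Pr[\,a\in Z(G)\mid a\in G\,].$$
Since $|Z(G)|\le b$, the average of $\beta_{i,j}$ over $\Sigma_i$ is at most $b/M^j$. Define the *rank* of $a\in\Sigma_i$ as the largest $j$ with $\beta_{i,j}(a)\ge1/4$, or 0 if there is none. Then
$$\sum_{j\ge\operatorname{rank}(a)}\beta_{i,j}(a)\le2.\tag{3}$$

The fraction of $\Sigma_i$ with rank above $j$ is at most $\sum_{j'>j}4b/M^{j'}\le8b/M^{j+1}$. So $G_i$ has an element of rank above $k_i$ with probability at most $8b/M\le n^{-2}$. With probability at least $1-1/n$, this happens in no block.

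Next, fix $x=(x_1,\dots,x_m)$. The probability that $x_i\in Z(G_i)$ and $\operatorname{rank}(x_i)\le k_i$ for all $i$ equals
$$\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\ \prod_{i}\frac{M^{k_i}}{|\Sigma_i|}\,\beta_{i,k_i}(x_i)\,\mathbf 1[\operatorname{rank}(x_i)\le k_i].$$
The factors $M^{k_i}/|\Sigma_i|$ multiply to $N/2^n$. Take them out, extend the sum to all of $\{1,2,3,4\}^m$, and apply (3). The probability is at most
$$\frac N{2^n}\cdot\frac{2^m}{|\mathcal K|}\le\frac N{2^n}\cdot4m\,2^{-m}.$$

Sum over $x\in V(R)$ and average over $R$, using Lemma 4. The product of the bases meets $V(R)$ with probability at most
$$\frac1n+\frac{4mb\,N2^{-m}}{r+1}\le\frac1n+4mb\,2^{-m/2}\le\frac2n.$$
Otherwise the runs on $R$ and $R\cup H$ coincide, although $|H|\ge2^{m/2}|R|$. This excludes every factor below $2^{m/4}$. Finally, $\log_2M\le3\log_2(bn)$ for large $n$, which gives $m/4>n/(50\log_2(bn))$. ∎

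In particular, counters of polynomial cost err by a factor $2^{\Omega(n/\log n)}$. Theorems 1 and 2 establish the first row of Table 1.

### 3.3 Commutative Semirings

We begin with what random linear objectives achieve. Barvinok and Samorodnitsky (2007, Theorem 3.1(1)) prove that every nonempty $F$ satisfies
$$\ln|F|\le\mathbb E\max_{x\in F}\sum_ix_i\ln\frac{u_i}{1-u_i},$$
where the $u_i$ are independent and uniform in $[0,1]$.

Use the MPE semiring with $\alpha(v_i)=u_i$ and $\alpha(\neg v_i)=1-u_i$. Since $\mathbb E\ln(1-u_i)=-1$, their inequality says that $\mathbb E\ln\mathbf A(F)\ge\ln|F|-n$. The variance of $\ln\mathbf A(F)$ is $O(n)$ by the Efron–Stein inequality. Bounding the maximum by the sum gives $\mathbb E\,\mathbf A(F)\le|F|2^{-n}$. Hence $(2e)^{n/2}\mathbf A(F)$ approximates within $(e/2)^{n/2}e^{O(\sqrt n)}$, at cost 1.

We show that no commutative counter of subexponential cost improves the base $\sqrt{e/2}$. Commutativity lets us split $H$ along a random partition that the counter does not know.

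**Definition 5 (Coloured Product).** Fix $m\ge3$, and put $\varepsilon=m^{-1/8}$, $q=(1-\varepsilon)/m$ and $p_c=(c-\frac12)/m$. Colour the variables independently, with $\chi(i)=0$ having probability $\varepsilon$ and each of $1,\dots,m$ having probability $q$. We call this law on colours the *prior*. Let $C_c$ be the set of variables of colour $c$, and let $y$ be a uniform assignment to $C_0$. Let $S_c(C)$ consist of the assignments to $C$ with exactly $\lfloor p_c|C|\rfloor$ ones. Put
$$H=\{y\}\times S_1(C_1)\times\dots\times S_m(C_m).$$
A *local rule* fixes an element $\varphi_c(C)\in S_c(C)$ for every $c\ge1$ and every set $C$. It selects the random point $x=(y,\varphi_1(C_1),\dots,\varphi_m(C_m))$ of $H$.

**Lemma 5 (Local Rules).** For every $\delta>0$, there are $m$ and $\gamma>0$ such that, as $n\to\infty$:

1. $|H|\ge e^{(1/2-\delta)n}$ with probability $1-o(1)$.
2. For all large $n$, every local rule and every $V\subseteq\{0,1\}^n$ with $|V|\le e^{(1/2-\delta)n}$ satisfy $\Pr[x\in V]\le e^{-\gamma n}$.

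*Proof.* Entropies use natural logarithms, and $h$ is the binary entropy function. Call the colouring *balanced* if $\big||C_c|-qn\big|\le n/m^2$ for all $c\ge1$. By Hoeffding's inequality, this fails with probability at most $2me^{-2n/m^4}$. For a balanced colouring,
$$\ln|H|\ge n\Big(q\sum_ch(p_c)-\frac1m\Big)-o(n).$$
The bracket tends to $\int_0^1h=\frac12$ as $m\to\infty$, which proves part 1.

For part 2, put $\theta=q/(q+\varepsilon)\le m^{-7/8}\le\frac12$. Let $E$ be the event that $x\in V$ and the colouring is balanced. It suffices to show that $\Pr[E]<e^{-n\theta^2/2}$. Suppose otherwise, and let $\nu$ be the law conditioned on $E$. We show that the entropy of $x$ under $\nu$ exceeds $\ln|V|$, which is impossible.

**Step 1: comparing one colour with colour 0.** Fix a colour $c\ge1$ and a partition of the variables into $P$ and $Q$ with $|Q|\ge\varepsilon n$. Put $U=C_0\cup C_c$, and let $\Psi$ be the colouring with 0 and $c$ merged. Note that $\Psi$ determines $x$ outside $U$. Consider the triple
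$$(\Psi,\ C_c\cap Q,\ x|_{P\cap U}).$$
Let $\omega$ be the law that gives the first two components their unconditioned distribution and makes the third uniform. Let $f$ be the density of the unconditioned law of the triple with respect to $\omega$.

Given the first two components, $C=C_c\cap P$ contains each element of $P\cap U$ independently with probability $\theta$. The values of $x$ on $C$ are a function $z_C$ of $C$, and its other values on $P\cap U$ are uniform. So, as a function of the third component $z$, we have $f(z)=\mathbb E_C\big[2^{|C|}\mathbf 1[z|_C=z_C]\big]$. Squaring with an independent copy $C'$ gives
$$\mathbb E_\omega f^2\le\mathbb E\,2^{|C\cap C'|}\le(1+\theta^2)^n.$$
The density under $\nu$ is at most $f/\Pr[E]$. By Jensen's inequality, the laws of the triple satisfy
$$\mathrm{KL}(\nu\|\omega)\le\ln\frac{\mathbb E_\omega f^2}{\Pr[E]^2}\le2n\theta^2.$$

For $i\in Q$, put $\zeta_i=\Pr_\nu[\chi(i)=c\mid\Psi,x|_P]$ and $\kappa_i=\mathbb E_\nu\big[\mathbf 1[i\in U]\,\mathrm{KL}(\zeta_i\|\theta)\big]$, with the divergence taken between Bernoulli laws. Under $\omega$, given the first and third components, the elements of $Q\cap U$ have colour $c$ independently with probability $\theta$. The chain rule, and superadditivity of divergence from a product law, give $\sum_{i\in Q}\kappa_i\le2n\theta^2$. The average of $\kappa_i$ over $Q$ is therefore at most $2m^{-13/8}$.

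From $\mathrm{KL}(\zeta\|\theta)\ge(\sqrt\zeta-\sqrt\theta)^2$ we get $|\zeta-\theta|\le2\sqrt{\theta\,\mathrm{KL}(\zeta\|\theta)}+\mathrm{KL}(\zeta\|\theta)$. Also $\zeta_i=0$ if $i\notin U$. By concavity,
$$\frac1{|Q|}\sum_{i\in Q}\mathbb E_\nu\big|\zeta_i-\theta\,\mathbf 1[i\in U]\big|\le5m^{-5/4}.\tag{4}$$

**Step 2: colours in $Q$ are nearly unpredictable from $x|_P$.** Let $\mu_i$ be the law of $\chi(i)$ under $\nu$, given $x|_P$. Then
$$\mathbb E_\nu\big[\zeta_i-\theta\,\mathbf 1[i\in U]\ \big|\ x|_P\big]=(1-\theta)\big(\mu_i(c)-q\,\mu_i(0)/\varepsilon\big).$$
Apply (4) for each $c\ge1$ and add. On average, $\mu_i$ is within $\ell_1$-distance $10m^{-1/4}$ of the prior multiplied by $\mu_i(0)/\varepsilon$. Both $\mu_i$ and the prior have mass 1, so removing this multiplier at most doubles the distance. The $\ell_1$-distance $\Delta_i$ between $\mu_i$ and the prior thus satisfies
$$\frac1{|Q|}\sum_{i\in Q}\mathbb E_\nu\Delta_i\le20m^{-1/4}\le20\varepsilon.\tag{5}$$

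**Step 3: an inequality for one bit.** Put $L(u)=\ln\frac u{1-u}=-h'(u)$. Let $w_0=0$, and for $c\ge1$ let $w_c$ be the average of $L$ on $(\frac{c-1}m,\frac cm)$. Then $|w_c|\le m\,h(1/m)\le\Lambda$, where $\Lambda=1+\ln m$. We claim that any jointly distributed bit $z$ and colour $\chi$ satisfy
$$h(\mathbb Ez)\ge\mathbb E[z\,w_\chi]-\Lambda\Delta,\tag{6}$$
where $\Delta$ is the $\ell_1$-distance of the law of $\chi$ from the prior.

First let $\Delta=0$, and put $s=\mathbb E[z\mid\chi\ne0]$. Given $\chi\ne0$, draw $u$ uniformly from the interval of $\chi$, independently of $z$ given $\chi$. Then $u$ is uniform in $[0,1]$. As $L$ is increasing,
$$\mathbb E[z\,w_\chi\mid\chi\ne0]=\mathbb E[zL(u)\mid\chi\ne0]\le\int_{1-s}^1L=h(s).$$
Concavity gives $h(\mathbb Ez)\ge(1-\varepsilon)h(s)$, which proves this case. In general, couple $\chi$ with a colour that has the prior law and differs from $\chi$ with probability $\Delta/2$. This changes $\mathbb E[z\,w_\chi]$ by at most $\Lambda\Delta$.

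**Step 4: the chain rule.** Reveal the coordinates of $x$ in an independent, uniformly random order. At each step let $P$ be the set already revealed, so that the next coordinate is uniform in $Q$. Apply (6) to this coordinate, conditionally on $x|_P$. Use (5) while $|Q|\ge\varepsilon n$, and $\Delta\le2$ in the remaining steps. The entropy of $x$ under $\nu$ is then at least
$$\mathbb E_\nu\sum_ix_iw_{\chi(i)}-22\Lambda\varepsilon n.$$
Under $\nu$ the colouring is balanced, so
$$\sum_ix_iw_{\chi(i)}=\sum_{c\ge1}\lfloor p_c|C_c|\rfloor w_c\ge qn\sum_{c\ge1}p_cw_c-\Lambda\Big(\frac nm+m\Big).$$
As $m\to\infty$, we have $q\sum_cp_cw_c\to\int_0^1uL(u)\,du=\frac12$, while $\Lambda\varepsilon\to0$ and $\Lambda/m\to0$. For a large fixed $m$ and all large $n$, the entropy exceeds $(\frac12-\delta)n\ge\ln|V|$. ∎

**Theorem 3 (Commutative Multiplication).** For every constant $1<c<\sqrt{e/2}$, there is $\eta>0$ such that, for all large $n$, no commutative idempotent counter of cost at most $e^{\eta n}$ approximates within $c^n$.

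*Proof.* Choose $\delta>0$ with $c^2<(e/2)e^{-3\delta}$. Take $m$, $\gamma$ and $H$ from Lemma 5, and put $\eta=\frac12\min(\delta,\gamma/m)$ and $b=\lfloor e^{\eta n}\rfloor$. Let $R$ consist of $\lceil2^ne^{-(1/2-2\delta)n}\rceil$ uniform draws, independent of $H$.

Fix the coins. By Lemma 4 and Markov's inequality, $|V(R)|\le e^{(1/2-\delta)n}$ except with probability $be^{-\delta n}=o(1)$. Fix such an $R$. For every colour $j\ge1$ and every set $C$, list a basis of $S_j(C)$ as $b$ elements, with repetitions if needed.

Choosing one list position for each colour defines a local rule. Every point in the product of $\{y\}$ with the bases of $S_1(C_1),\dots,S_m(C_m)$ is selected by one of these $b^m$ rules. By Lemma 5, this product meets $V(R)$ with probability at most $b^me^{-\gamma n}=o(1)$.

So with probability $1-o(1)$, the runs on $R$ and $R\cup H$ coincide, while
$$|H|/|R|\ge\tfrac12(e/2)^ne^{-3\delta n}>c^{2n}.\qquad∎$$

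This establishes the second row of Table 1.

### 3.4 Discussion

First, the lower bounds are consistent with the polynomial-time approximation schemes for nondeterministic automata (Arenas et al., 2021) and for DNNF (Meel and de Colnet, 2026). Those algorithms look inside the representation. The latter, for example, checks whether a sample from one child of a disjunction satisfies another child. Theorem 2 shows that they cannot be replaced by an evaluation in an idempotent semiring whose elements have size polynomial in $n$. Our hard theories contain exponentially many random models, however. The theorems do not exclude elements whose size is polynomial in the size of the input circuit.

Second, the construction in Section 3.1 borrows several ideas. Levels follow Flajolet and Martin (1985). Thinning prefixes by class resembles the tree-size estimators of Knuth (1975) and Chen (1992). Sinclair and Jerrum (1989) turn rough counts into precise ones by an adaptive procedure. Here, all tests are fixed before the theory is seen and have few states. The exponent $\sqrt n$ arises as a balance: blocks of length $t$ need $2^{O(t)}$ states and leave $2^{O(n/t)}$ profiles. We have not optimized the constants, and the construction is not meant to be practical.

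## 4 Conclusions and Future Work

We have determined how large an idempotent semiring must be to approximate model counts for all theories on $n$ variables. Its elements need $2^{\Theta(\sqrt n)}$ bits if multiplication may depend on a fixed variable order, and $2^{\Theta(n)}$ bits if it must commute. Commutativity, which lets AMC ignore the order of a circuit, thus raises the exponent from $\sqrt n$ to $n$. Among commutative counters of subexponential cost, the best base of the approximation factor is exactly $\sqrt{e/2}$.

Two questions remain open. One is whether an idempotent semiring with elements of size polynomial in $s$ can approximately count the models of all s-DNNFs of size $s$. The other concerns summaries that support only unions and the appending of a single literal. These suffice for nondeterministic ordered decision diagrams, and the proof of Theorem 2 does not apply to them.
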